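\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\R}{\mathbb{R}}
\newcommand{\W}{\mathbb{W}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\Or}{\mathcal{O}}
\newcommand{\hw}{\hat w}
\newcommand{\ws}{w^{\star}}
\newcommand{\eps}{\varepsilon}
\newcommand{\dist}{\operatorname{dist}}

\begin{document}
\title{Moving Horizon Estimation-based Training of Deep ReLU Networks: The Function Is Stable and the Weights Diverge}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this paper, we determine the long-run behavior of regularized moving horizon estimation (MHE), also known as the stochastic proximal point method, when it trains all layers of a scalar-output ReLU network of arbitrary depth. The weights are then observable at best up to a rescaling of the hidden nodes, and Yang, Lopez, and M\"uller left convergence guarantees for this case open. Suppose that every data window is persistently exciting up to rescaling and that the initial network is close to the ideal one. We prove that the network function is robustly stable for all time, with a gain that depends neither on the regularization nor on the initial scaling. We also prove that arbitrarily small random noise sends the weights to infinity almost surely, for every regularization weight and even when training starts at the ideal weights. This divergence creates an error floor that no tuning can lower. If the windows are only jointly exciting, arbitrarily small errors can destroy the function as well. Freezing one weight per hidden node removes all of these effects.
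\end{abstract}

\section{Introduction}
The weights of a feedforward neural network (FNN) can be regarded as the constant state of a dynamical system and learned by a state estimator. Extended Kalman filters \cite{singhal,bemporad} and moving horizon estimation (MHE) \cite{bonassi} have been used in this way. MHE is attractive because of its robust stability theory \cite{schiller}, but that theory requires the state to be detectable.

Yang, Lopez, and M\"uller \cite{yang} examined this requirement for rectified linear unit (ReLU) networks. For two-layer networks with fixed output weights, they designed persistently exciting (PE) inputs and bounded the asymptotic weight error by a multiple of the fitting error. They also showed that the observability rank condition fails once the output weights are trained. For that case they proposed a regularized scheme, which penalizes the distance to the previous estimate and performs well on a benchmark \cite[Sec.~V-B]{yang}. They asked for convergence guarantees for general FNNs under weaker observability conditions.

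There are good reasons to expect such guarantees. The rank deficiency comes from the positive rescaling of hidden nodes, which does not change the network function, and for many weights there is no other deficiency \cite{bona,grigsby,grillo}. The regularized scheme is the incremental, or stochastic, proximal point method, which is valued for its stability on convex problems \cite{bertsekas,toulis,asi}. In a linear model it never moves in a direction that all inputs leave unobservable. The classical parameter drift of adaptive control \cite{ioannou} is cured by better excitation.

Motion along rescalings is well studied for explicit gradient methods. Gradient flow conserves the imbalance between the incoming and outgoing weights of each node \cite{du}, and finite steps break this law \cite{kunin}. Mini-batch gradient descent (GD) implicitly penalizes the squared mini-batch gradients \cite{smith}, drifts slowly along manifolds of minimizers \cite{li}, and tends toward a noise-dependent balance \cite{ziyin}. A directed scale drift has been reported in linear autoencoders \cite{pasha}. We are not aware of an earlier infinite-time stability or divergence theorem for the proximal method on deep networks with noisy data.

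In this paper, we show that the expected guarantee holds for the function and fails for the weights. Our contributions are the following.

(i) If every window is PE up to rescaling, the error in the network function is bounded by a constant times the initial error and the noise level (Theorem~\ref{th:iss}). The constant is uniform over all regularization weights and all scalings of the network.

(ii) Under the same conditions, arbitrarily small random noise sends the weights to infinity almost surely (Theorem~\ref{th:div}). This creates an error floor that is independent of the regularization (Corollary~\ref{cor:floor}). For two-layer networks with dominant output weights, we find the exact growth law, of order $t^{1/4}$ (Theorem~\ref{th:rate}).

(iii) For mini-batches that are only jointly PE, as in \cite{yang}, we identify the drift as a gradient ascent (Theorem~\ref{th:flow}) and show that even the function can be lost (Theorem~\ref{th:burst}). A simple modification restores robust convergence of the weights at every depth (Theorem~\ref{th:fix}).

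Because of (ii), result (i) cannot be obtained by linearizing on a compact set. The effective learning rates of different weights separate without bound, and we control them by an induction over their time scales. Result (ii) rests on a region of weight space that a proximal step cannot leave.

Section~\ref{sec:pre} collects the preliminaries. Section~\ref{sec:pe} treats PE windows, Section~\ref{sec:mini} treats short mini-batches, and Section~\ref{sec:con} concludes.

\section{Preliminaries}\label{sec:pre}
Norms and distances are Euclidean. The product $\circ$ and all quotients, squares, logarithms, and exponentials of vectors are taken entrywise. We write $\Delta x_t=x_t-x_{t-1}$. The positive constants $c$ and $C$ may change from line to line. Unless stated otherwise, they depend only on the architecture, the ideal weights, and the training inputs.

\subsection{ReLU networks and rescaling}
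For $L\ge2$ and $\sigma(a)=\max(0,a)$, consider the scalar-output FNN
\begin{equation*}
h(w,u)=W^L\sigma\big(W^{L-1}\cdots\sigma(W^1u+b^1)\cdots+b^{L-1}\big).
\end{equation*}
The state $w\in\R^P$ collects all weights, including the biases. There are $H$ hidden nodes, at least two of which are in the last hidden layer.

Merge the inputs, the constant that feeds the biases, and the output into one root vertex. Every weight is then an edge of a connected directed graph, and every edge lies on a directed cycle. Define $B\in\R^{P\times H}$ by $B_{e,i}=1$ if edge $e$ enters hidden node $i$, $B_{e,i}=-1$ if it leaves $i$, and $B_{e,i}=0$ otherwise. This matrix has full column rank, and we denote its range by $\G$. All points of the \emph{orbit}
\[
\Or(w)=\{\exp(Bs)\circ w\mid s\in\R^H\}
\]
realize the same function. The \emph{imbalance} of $w$ is $Q(w)=B^\top w^2$. Its $i$th entry is the squared norm of the weights entering node $i$ minus that of the weights leaving it.

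\subsection{Observability up to rescaling}
Let $\ws$ be the ideal state and $\Or^\star=\Or(\ws)$. The training inputs form $k$ windows of length $N_1$, which are used periodically. Let $F_t(w)\in\R^{N_1}$ be the vector of network outputs on the window used at time $t$, so that $F_{t+k}=F_t$. The following generic assumption is in force throughout.

\begin{assumption}
No entry of $\ws$ is zero, and no preactivation of the ideal network vanishes at a training input.
\end{assumption}

For $w$ with the same signs as $\ws$, we measure the error up to rescaling by
\[
d(w)=\dist\big(\log(w/\ws),\G\big),
\]
and we set $\W=\{w\mid d(w)\le\rho\}$. The Jacobian of $F_t$ in logarithmic coordinates is $J_t(w)=\mathrm DF_t(w)\operatorname{diag}(w)$. It is constant on orbits, and its kernel contains $\G$.

\begin{definition}
A window is \emph{PE} (up to rescaling) if $\ker J_t(\ws)=\G$. The windows are \emph{jointly PE} if their union is PE.
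\end{definition}

Thus PE means that the Jacobian has the largest possible rank, $P-H$. For $L=2$, this is the rank condition ensured by the input design of \cite[Th.~4]{yang}. It is attained on a nonempty open set of weights in every architecture whose input and hidden layers have width at least two \cite{grillo}.

We fix $\rho>0$ small. On a neighborhood of $\W$, the map $F_t$ is then a smooth function of the projection of $\log(w/\ws)$ onto $\G^\perp$. Hence, for $w,z\in\W$, we have $\norm{J_t(w)-J_t(\ws)}\le Cd(w)$ and
\begin{multline}\label{eq:taylor}
\norm{F_t(w)-F_t(z)-J_t(w)\log(w/z)}\\
\le C\,(d(w)+d(z))^2 .
\end{multline}
For a PE window, we also have $\ker J_t(w)=\G$ and
\begin{equation}\label{eq:bilip}
c\,d(w)\le\norm{F_t(w)-F_t(\ws)}\le C\,d(w).
\end{equation}
So $d$ is equivalent to the prediction error on the window. It also bounds the prediction error on any bounded set of inputs, up to a constant.

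\subsection{Circulations and elementary vectors}
The elements of $\G^\perp=\ker B^\top$ are called \emph{circulations}. The elementary vectors of this subspace are the multiples of the signed indicator vectors of cycles. Every circulation is a sum of elementary vectors whose nonzero entries have the same signs as its own \cite{rockafellar}. This gives a nonlinear counterpart of the uniform boundedness of scaled projections \cite{stewart}.

\begin{lemma}\label{lem:cycle}
Let $w$ and $z$ have the same nonzero signs. If $w\circ(w-z)$ is a circulation, then
\[
\norm{\log(w/z)}\le P\dist(\log(w/z),\G).
\]
The hypothesis holds if $w$ is a point of $\Or(w)$ nearest to $z$.
\end{lemma}
\begin{proof}
The vector $\eta=\log(w/z)$ has the signs of $w\circ(w-z)$. If $\eta_e\ne0$, there is therefore a circulation $\gamma\in\{0,\pm1\}^P$ with $\gamma_e\neq0$ and $\gamma\circ\eta\ge0$. Thus $|\eta_e|\le\gamma^\top\eta\le\sqrt P\dist(\eta,\G)$. The last claim follows by differentiating $\norm{\exp(Bs)\circ w-z}^2$ at $s=0$.
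\end{proof}

\begin{lemma}\label{lem:proper}
The set $\W$ and the orbits in it are closed. Along any sequence in $\W$ with $\norm w\to\infty$, we have $\min_e|w_e|\to0$ and $\norm{Q(w)}\to\infty$. Moreover, $Q$ maps $\Or^\star$ diffeomorphically onto $\R^H$.
\end{lemma}
\begin{proof}
On $\W$, the product of the $|w_e|$ along a directed cycle is bounded and bounded away from zero. Hence the largest weight tends to infinity if and only if the smallest tends to zero. This also gives closedness.

Write $w=\exp(Bs)\circ z$ with $\norm{\log(z/\ws)}\le\rho$. The function $s\mapsto\norm w^2$ has gradient $2Q(w)$ and a positive definite Hessian. Since $Bs$ sums to zero on directed cycles, $Bs\le0$ forces $s=0$, and so $\max_e(Bs)_e\ge c\norm s$. By convexity,
\[
c\exp(c\norm s)\le\norm w^2\le\norm z^2+2Q(w)^\top s.
\]
Thus $s$ is bounded whenever $Q(w)$ is. Finally, the gradient of a superlinear function with positive definite Hessian is a diffeomorphism.
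\end{proof}

\section{MHE-based training with PE windows}\label{sec:pe}
In this section, we first state the training scheme. We then prove that the function is stable, that the weights diverge, and that the divergence cancels the regularization.

\subsection{MHE problem formulation}
The measured outputs are $\tilde y_t=F_t(\ws)+\eps_t$, and we set $\bar\eps=\sup_t\norm{\eps_t}$. Given $\lambda>0$ and $\hw_0\in\W$, the estimates are
\begin{equation}\label{eq:mhe}
\hw_t\in\arg\min_{w\in\W}\ \lambda\norm{F_t(w)-\tilde y_t}^2+\norm{w-\hw_{t-1}}^2 .
\end{equation}
A small $\lambda$ means strong regularization. Ties may be broken in any measurable way that does not use future errors. We write $d_t=d(\hw_t)$ and $r_t=F_t(\hw_t)-\tilde y_t$.

\begin{remark}
The cost in \eqref{eq:mhe} is that of \cite[Sec.~V-B]{yang}, and $\W$ plays the role of the locally observable neighborhood in \cite{yang}. In Theorems~\ref{th:iss}--\ref{th:flow} the constraint is never active, so the estimates are local minimizers of the unconstrained cost. For the same reason, $\W$ may be replaced there by the analogous set of radius $\rho/2$ around $\hw_0$, which does not involve $\ws$.
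\end{remark}

Comparison with the candidate $\hw_{t-1}$ gives
\begin{equation}\label{eq:comp}
\lambda\norm{r_t}^2+\norm{\Delta\hw_t}^2\le\lambda\norm{F_t(\hw_{t-1})-\tilde y_t}^2 .
\end{equation}
If $d_t<\rho$, stationarity reads
\begin{equation}\label{eq:stat}
\hw_t\circ\Delta\hw_t=-\lambda J_t(\hw_t)^\top r_t .
\end{equation}

We also use the following \emph{local uniqueness} property. Fix $\lambda$ and a compact subset of $\Or^\star$. If $\hw_{t-1}$ is close enough to this set and $\eps_t$ is small enough, the cost has a positive definite Hessian on a ball of fixed radius around $\hw_{t-1}$. By \eqref{eq:comp}, this ball contains all minimizers. Hence $\hw_t$ is the only stationary point in the ball, and it depends continuously on $(\hw_{t-1},\eps_t)$.

\subsection{Robust stability of the network function}
We start with a dissipation inequality that is valid for every nearby orbit. Its constants depend neither on $\lambda$ nor on the sizes of the weights.

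\begin{lemma}\label{lem:step}
Let every window be PE. Then $d_t\le C(d_{t-1}+\norm{\eps_t})$. Moreover, let $z\in\W$, and suppose that $d_{t-1}$, $d_t$, $\norm{\eps_t}$, and $d(z)$ are at most $\omega$, where $\omega$ is below a sufficiently small constant. Then
\begin{equation}\label{eq:speed}
\norm{\log(\hw_t/\hw_{t-1})}\le C\omega,\quad
\norm{\hw_t^2-\hw_{t-1}^2}\le C\lambda\omega,
\end{equation}
and
\begin{multline}\label{eq:diss}
\dist(\hw_t,\Or(z))^2-\dist(\hw_{t-1},\Or(z))^2\\
\le-c\lambda d_t^2+C\lambda\big(d(z)^2+\norm{\eps_t}^2+\omega^3\big).
\end{multline}
\end{lemma}
\begin{proof}
The first claim follows from \eqref{eq:bilip} and \eqref{eq:comp}. The right-hand side of \eqref{eq:stat} is a circulation of norm at most $C\lambda\omega$. Lemma~\ref{lem:cycle} gives the first bound in \eqref{eq:speed}. Multiplying \eqref{eq:stat} by $\mathbf 1+\hw_{t-1}/\hw_t$ gives the second.

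For \eqref{eq:diss}, we may take $z$ to be a point of its orbit nearest to $\hw_{t-1}$. By Lemma~\ref{lem:cycle} and \eqref{eq:speed}, $\eta=\log(\hw_t/z)$ has norm at most $C\omega$. Put $r'=F_t(z)-\tilde y_t$. Using \eqref{eq:stat} and then \eqref{eq:taylor}, we obtain
\begin{align*}
\norm{\hw_t-z}^2&-\norm{\hw_{t-1}-z}^2\le2\Delta\hw_t^\top(\hw_t-z)\\
&=-2\lambda r_t^\top J_t(\hw_t)(\mathbf 1-\exp(-\eta))\\
&\le-2\lambda r_t^\top(r_t-r')+C\lambda\omega^3\\
&\le\lambda(\norm{r'}^2-\norm{r_t}^2)+C\lambda\omega^3 .
\end{align*}
By \eqref{eq:bilip}, $\norm{r_t}^2\ge cd_t^2-\norm{\eps_t}^2$ and $\norm{r'}^2\le C(d(z)^2+\norm{\eps_t}^2)$.
\end{proof}

With $z=\ws$, the distance in \eqref{eq:diss} controls only the errors of the largest weights. To reach the smaller ones, we compare the estimate with orbits that share its errors on the larger weights.

\begin{theorem}\label{th:iss}
Let every window be PE. There are $\delta,C>0$ such that, for every $\lambda>0$, every $\hw_0$ with $d_0\le\delta$, and every error sequence with $\bar\eps\le\delta$,
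\[
\sup_{t\ge0}d_t\le C(d_0+\bar\eps)<\rho,\qquad
\limsup_{t\to\infty}d_t\le C\bar\eps .
\]
\end{theorem}
\begin{proof}
\emph{Step 1: comparison orbits.} Let $S$ be a set of edges, $w\in\W$, and $\xi=\log(w/\ws)$. Define
\[
m_S(w)=\min_{g\in\G}\norm{(\xi-g)_S}\le d(w),
\]
which is a seminorm in $\xi$. Among the minimizers $g$, take the one nearest to $\xi$. Then $\xi-g$ is a linear function of $\xi$ that vanishes on $\G$, so $\norm{\xi-g}\le Cd(w)$. Define $z$ by letting $\log(z/\ws)$ equal $\xi$ on $S$ and $g$ off $S$. Then
\begin{equation}\label{eq:target}
z_S=w_S,\quad d(z)\le m_S(w),\quad\norm{\log(z/w)}\le Cd(w).
\end{equation}

\emph{Step 2: time scales.} Fix $T\ge1$ and number the edges so that $\theta_i=\hw_{T,i}^2$ is nonincreasing in $i$. Write $m_i(t)=m_{\{1,\dots,i\}}(\hw_t)$, so that $m_0(t)=0$ and $m_P(t)=d_t$. Let $M_1,\dots,M_P\ge1$ be constants with $M_{i-1}\ge4M_i$, to be chosen below, and put
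\[
n_i=\lceil M_i\theta_i/\lambda\rceil,\qquad I_i=[T-2n_i,T]\cap\mathbb Z_{\ge0}.
\]
Let $\omega=\bar\eps+\max_{t\in I_1}d_t$. Let $d^\circ=d_0$ if $T<2n_1$, and $d^\circ=0$ otherwise. We claim that, if $\omega$ is below a small constant,
\begin{equation}\label{eq:half}
d_T\le\omega/2+C(\bar\eps+d^\circ).
\end{equation}

For a large constant $K$ that does not depend on the $M_i$, define $\mu_0=0$ and
\begin{align*}
\varphi_i&=\mu_{i-1}+\bar\eps+\omega^{3/2},\\
\mu_i&=K\big(\omega/\sqrt{M_i}+d^\circ+\sqrt{M_i}\,\varphi_i\big).
\end{align*}
Let $\ell$ be the largest index with $M_\ell\theta_\ell\ge\lambda$, or $\ell=0$ if there is none. We prove by induction that, for $1\le i\le\ell$,
\begin{equation}\label{eq:ind}
m_i(t)\le\mu_i\quad\text{for }\max(0,T-n_i)\le t\le T .
\end{equation}

For such $i$ we have $M_i\theta_i\le\lambda n_i\le2M_i\theta_i$, and $2n_i\le n_{i-1}$ if $i\ge2$. Thus $m_{i-1}\le\mu_{i-1}$ on $I_i$. By \eqref{eq:speed}, each squared weight varies on $I_i$ by at most $CM_i\omega\theta_i$, which is at most $\theta_i/2$ for small $\omega$. Throughout $I_i$, the weights $1,\dots,i$ therefore have squares at least $\theta_i/2$, and the weights $i,\dots,P$ have squares at most $2\theta_i$.

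For $\tau\in I_i$, take $z$ from \eqref{eq:target} with $w=\hw_\tau$ and $S=\{1,\dots,i-1\}$. Then $d(z)\le\min(\omega,\mu_{i-1})$ and $\norm{\hw_\tau-z}^2\le C\theta_id_\tau^2$. Summing \eqref{eq:diss} gives, for $\tau\le t\le T$,
\begin{equation}\label{eq:sum}
\dist(\hw_t,\Or(z))^2+c\lambda\!\sum_{s=\tau+1}^t\! d_s^2\le C\theta_i(d_\tau^2+M_i\varphi_i^2).
\end{equation}
If $T\ge2n_i$, we use this with $\tau=T-2n_i$ and $t=T-n_i$. It yields a time $\tau'\in I_i$ with $\tau'\le T-n_i$ and $d_{\tau'}^2\le C(\omega^2/M_i+\varphi_i^2)$. If $T<2n_i$, we set $\tau'=0$, so that $d_{\tau'}=d^\circ$.

Now use \eqref{eq:sum} again, with $\tau=\tau'$ and the corresponding $z$. Let $\bar z\in\Or(z)$ be nearest to $\hw_t$. By Lemma~\ref{lem:cycle}, $\norm{\log(\hw_t/\bar z)}\le1$. Hence $|\log(\hw_{t,e}/\bar z_e)|\le C|\hw_{t,e}-\bar z_e|/\sqrt{\theta_i}$ for $e\le i$, and
\[
m_i(t)\le d(z)+C\norm{\hw_t-\bar z}/\sqrt{\theta_i}\le\mu_i .
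\]
This proves \eqref{eq:ind}.

If $\ell=P$, we conclude that $d_T\le\mu_P$. Otherwise, take $z$ from \eqref{eq:target} with $w=\hw_{T-1}$ and $S=\{1,\dots,\ell\}$. By the first bound in \eqref{eq:speed}, the weights outside $S$ have squares at most $C\theta_{\ell+1}\le C\lambda/M_{\ell+1}$ at time $T-1$. One application of \eqref{eq:diss} gives $d_T^2\le C(\omega^2/M_{\ell+1}+\varphi_{\ell+1}^2)$. So $d_T\le\mu_{\ell+1}\le\mu_P$ in this case too.

Choose $M_P,M_{P-1},\dots,M_1$, in this order, so large that
\[
\frac{K}{\sqrt{M_i}}\prod_{j>i}\big(K\sqrt{M_j}\big)\le\frac1{4P}.
\]
Then $\mu_P\le\omega/4+C(\bar\eps+d^\circ+\omega^{3/2})$, which implies \eqref{eq:half} for small $\omega$.

\emph{Step 3: conclusion.} Let $C'=2C+1$, with $C$ from \eqref{eq:half}, and suppose that $d_t\le C'(d_0+\bar\eps)$ for all $t<T$. The first claim of Lemma~\ref{lem:step} shows that $\omega=O(\delta)$. For small $\delta$, \eqref{eq:half} therefore applies, and it gives $d_T\le C'(d_0+\bar\eps)$. This proves the first bound.

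By \eqref{eq:speed}, $\theta_1\le\norm{\hw_0}^2+C\lambda\delta T$. For small $\delta$, it follows that $2n_1\le T/2$ for all large $T$. Taking the upper limit in \eqref{eq:half} gives $\limsup d_t\le\frac12\limsup d_t+C\bar\eps$, which is the second bound.
\end{proof}

\subsection{Divergence of the weights}
For a node $j$ of the last hidden layer, let $a_j$ be the vector of its incoming weights, including the bias, and let $v_j$ be its output weight. We call the node \emph{dominant} if
\[
q_j=-Q_j=v_j^2-\norm{a_j}^2>0 .
\]
The next lemma needs no excitation and no bound on the errors.

\begin{lemma}\label{lem:trap}
Every step of \eqref{eq:mhe} satisfies
\begin{equation}\label{eq:imb}
Q(\hw_t)-Q(\hw_{t-1})=-B^\top(\Delta\hw_t)^2 .
\end{equation}
If node $j$ is dominant at time $t-1$, then
\begin{equation}\label{eq:trap}
\Delta q_{j,t}\ge\norm{\Delta a_{j,t}}^2\,q_{j,t}/v_{j,t}^2\ge0 .
\end{equation}
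In particular, a dominant node remains dominant forever.
\end{lemma}
\begin{proof}
Both $\W$ and $F_t$ are invariant under rescaling. So $\hw_t$ is a point of its orbit nearest to $\hw_{t-1}$, and $B^\top(\hw_t\circ\Delta\hw_t)=0$. The identity $\hw_t^2-\hw_{t-1}^2=2\hw_t\circ\Delta\hw_t-(\Delta\hw_t)^2$ gives \eqref{eq:imb}.

Write $(a,v)$ and $(a^-,v^-)$ for the weights of node $j$ at times $t$ and $t-1$. The signs of $v$ and $v^-$ agree. The rescaling that exchanges $\norm a$ and $|v|$ cannot bring $\hw_t$ closer to $\hw_{t-1}$. Expanding the two squared distances gives
\[
(|v|-\norm a)\big(|v^-|-a^\top a^-/\norm a\big)\ge0 .
\]
The second factor is positive by dominance, so $|v|\ge\norm a$. Now \eqref{eq:imb} says that $\Delta q_j=\norm{\Delta a}^2-(\Delta v)^2$. Since $v\Delta v=a^\top\Delta a$, the Cauchy--Schwarz inequality gives \eqref{eq:trap}.
\end{proof}

For GD, \eqref{eq:imb} holds with the opposite sign \cite{du,kunin,ziyin}. Next, we show that small errors can steer the imbalance.

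\begin{lemma}\label{lem:pump}
Let every window be PE, and fix $\lambda$ and a compact set $\mathcal K\subset\Or^\star$. Let $\hw_{t-1}=w\in\mathcal K$, and let $\nu$ be a unit vector such that $w\circ\nu$ is a circulation. For small $\alpha>0$, there are errors $\eps_t,\eps_{t+1}=O(\alpha)$ for which $\hw_{t+1}\in\Or^\star$ and
\[
Q(\hw_{t+1})-Q(w)=-2\alpha^2B^\top\nu^2+O(\alpha^3).
\]
The estimates are uniform in $w$ and $\nu$.
\end{lemma}
\begin{proof}
Let $w'=w+\alpha\nu+O(\alpha^2)$ be the solution near $w$ of $w'\circ(w'-w)=\alpha\,w\circ\nu$. Let $w''$ be the point of $\Or^\star$ nearest to $w'$. Since $\nu$ is normal to $\Or^\star$ at $w$, we have $w''=w+O(\alpha^2)$.

Both $w'\circ(w'-w)$ and $w''\circ(w''-w')$ are circulations of size $O(\alpha)$. By PE, the range of each transposed Jacobian is $\G^\perp$. We can therefore solve \eqref{eq:stat} for residuals of size $O(\alpha)$, and these determine errors of size $O(\alpha)$. By local uniqueness, those errors produce $\hw_t=w'$ and $\hw_{t+1}=w''$. The two steps are $\pm\alpha\nu+O(\alpha^2)$, so \eqref{eq:imb} gives the claim.
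\end{proof}

The following theorem covers fresh measurement noise and also a fixed data set with fitting errors, as in \cite{yang}. Part (a) passes from a control problem to a probabilistic statement in a way that is familiar from Markov chain theory \cite{meyn}.

\begin{theorem}\label{th:div}
Let the hypotheses of Theorem~\ref{th:iss} hold with $\delta$ sufficiently small, and let $\lambda>0$ be arbitrary.

(a) Let the errors be independent and identically distributed, with a support that contains a neighborhood of zero. Then $\norm{\hw_t}\to\infty$ almost surely, for every $\hw_0$ with $d_0\le\delta$.

(b) Let $\eps_{t+k}=\eps_t$, and suppose that the dominant nodes of $\hw_0$ have more than $P/k$ incoming weights in total. Then $\norm{\hw_t}\to\infty$ for Lebesgue-almost every admissible $(\eps_1,\dots,\eps_k)$.
\end{theorem}
\begin{proof}
(a) Fix $R>0$. Constants may now depend on $\lambda$ and $R$. Let $A$ be the event that $q_{j,t}>R^2$ for some $j$ and $t$. We show that, whenever $\norm{\hw_\tau}\le R$, the conditional probability of $A$ given the past is at least a fixed $p>0$.

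\emph{Approaching the orbit.} Suppose that the next $n$ errors have norm at most $n^{-1/2}$, which has positive probability. Sum \eqref{eq:diss} over these steps with $z=\ws$ and $\omega=\max(d_{t-1},d_t,\norm{\eps_t})$. By Theorem~\ref{th:iss}, the cubic terms can be absorbed into the quadratic ones if $\delta$ is small, independently of $\lambda$ and $R$. Hence $\sum d_t^2\le C$, uniformly in $n$.

By \eqref{eq:comp}, also $\sum\norm{\Delta\hw_t}^2\le C$. So $Q$ stays bounded by \eqref{eq:imb}, and the estimates stay bounded by Lemma~\ref{lem:proper}. One of these $n$ estimates is therefore within $C/\sqrt n$ of a compact set $\mathcal K\subset\Or^\star$ that does not depend on $n$.

\emph{Making a node dominant.} Take two nodes $j,j'$ of the last hidden layer and a node $i$ of the preceding layer, which is an input if $L=2$. Let $\gamma$ equal $1$ on the edge $i\to j$ and on the bias of $j'$, equal $-1$ on the edge $i\to j'$ and on the bias of $j$, and vanish elsewhere. This is a circulation.

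Apply Lemma~\ref{lem:pump} with $\nu=(\gamma/w)/\norm{\gamma/w}$. The vector $\nu$ is supported on edges that enter $j$ or $j'$. So the two steps raise $q_j+q_{j'}$ by $2\alpha^2+O(\alpha^3)$, and they change each entry of $Q$ by at most $2\alpha^2+O(\alpha^3)$.

Starting in $\mathcal K$, repeat this $\lceil\Lambda/\alpha^2\rceil$ times. For small $\alpha$, each entry of $Q$ moves by at most $4\Lambda$. By Lemma~\ref{lem:proper}, the points visited on $\Or^\star$ then stay in a compact set independent of $\alpha$, which justifies the uniform error terms by induction. The sum $q_j+q_{j'}$ grows by at least $\Lambda$. We choose $\Lambda$ so that it ends above $2R^2$, and then $\alpha$ so that all errors used lie in the support.

By local uniqueness, the same strict inequality results from nearby starting points and nearby errors. Since $\mathcal K$ is compact and the schedule is periodic, the conditional probability of $A$ is bounded below on a neighborhood of $\mathcal K$. Taking $n$ large in the first part gives $p$.

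\emph{Conclusion.} By L\'evy's zero-one law, $A$ occurs almost surely on the event that $\norm{\hw_t}\le R$ infinitely often. On $A$, however, Lemma~\ref{lem:trap} gives $\norm{\hw_t}^2\ge q_{j,t}>R^2$ for all large $t$. So the former event has probability zero, for every $R$.

(b) Let $U$ be the set of edges entering the initially dominant nodes. If $Bs$ is supported in $U$, then $s$ vanishes on the last hidden layer, because of the output edges, and on the other layers, because of the bias edges. By PE, the columns $J_{t,U}(w)$ of $J_t(w)$ indexed by $U$ are therefore linearly independent.

Suppose that $\norm{\hw_t}\not\to\infty$. By \eqref{eq:speed}, a subsequence of complete epochs converges to points $(w_0,\dots,w_k)$ in the interior of $\W$. For each initially dominant node, the monotone sequence $q_{j,t}$ is bounded, so its increments tend to zero. By \eqref{eq:trap}, the points $w_0,\dots,w_k$ agree on $U$. The limiting residuals thus satisfy, for $1\le t\le k$,
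\[
w_{t-1}=w_t+\lambda\,\mathrm DF_t(w_t)^\top r_t,\qquad J_{t,U}(w_t)^\top r_t=0 .
\]
The first equations express every $w_t$, and hence every $\eps_t=F_t(w_t)-F_t(\ws)-r_t$, as a smooth function of $(w_k,r_1,\dots,r_k)$ on an open subset of $\R^{P+kN_1}$. Here $w_t$ does not depend on $r_1,\dots,r_t$. The second equations therefore have a block triangular, surjective derivative with respect to the residuals. They define a manifold of dimension $P+kN_1-k|U|<kN_1$, whose image in the space of errors has measure zero.
\end{proof}

\subsection{Loss of regularization}
The purpose of a small $\lambda$ is to average the noise over many windows. The divergence defeats this purpose.

\begin{corollary}\label{cor:floor}
In the setting of Theorem~\ref{th:div}(a), almost surely,
\[
\liminf_{T\to\infty}\frac1T\sum_{t=1}^Td_t^2\ge c\sum_{t=1}^k\mathbb E\min_e\big(J_t(\ws)^\top\eps_t\big)_e^2>0,
\]
where $c$ does not depend on $\lambda$, on $\hw_0$, or on the error distribution.
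\end{corollary}
\begin{proof}
By Lemma~\ref{lem:proper}, the smallest weight $|\hw_{t,e}|$ tends to zero. For that edge, \eqref{eq:stat} and \eqref{eq:speed} give
\[
|(J_t(\hw_t)^\top r_t)_e|\le C\hw_{t,e}^2/\lambda\to0.
\]
Since $J_t(\hw_t)^\top r_t=-J_t(\ws)^\top\eps_t+O(d_t)$, we obtain
\[
d_t\ge c\min_e|(J_t(\ws)^\top\eps_t)_e|-o(1).
\]
The strong law of large numbers gives the first inequality. Every edge lies on a cycle, so $\G$ contains no coordinate vector and no column of $J_t(\ws)$ vanishes. As the support of the errors has interior points, the expectations are positive.
\end{proof}

For two-layer networks the limit can be computed exactly. Put $\beta_j=v_ja_j$ and collect these blocks in a vector $\beta$. For a single PE window, $F_t(w)=X\beta$ on $\W$, where $X$ has full column rank. Let $\bar\beta_t=X^\dagger\tilde y_t$ be the unregularized least-squares fit of the latest measurements.

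\begin{theorem}\label{th:rate}
In the setting of Theorem~\ref{th:div}(a), let $L=2$ and $k=1$, and let all hidden nodes of $\hw_0$ be dominant. Then, almost surely, $\beta_t-\bar\beta_t\to0$, and for every node $j$,
\[
\lim_{t\to\infty}\frac{v_{j,t}^4}{t}=4\operatorname{tr}\operatorname{Cov}(\bar\beta_{j,1}).
\]
Neither limit depends on $\lambda$ or on $\hw_0$.
\end{theorem}
\begin{proof}
Let $G=X^\top X$ and $g_t=X^\top r_t=G(\beta_t-\bar\beta_t)$. By \eqref{eq:stat},
\[
\Delta a_{j,t}=-\lambda v_{j,t}g_{j,t},\qquad\Delta v_{j,t}=-\lambda a_{j,t}^\top g_{j,t}.
\]
Hence $\Delta\beta_t=-\lambda Z_tg_t$, where $Z_t$ is block diagonal with blocks $v_{j,t-1}v_{j,t}I+a_{j,t}a_{j,t}^\top$. It follows that
\[
g_t=(G^{-1}+\lambda Z_t)^{-1}(\beta_{t-1}-\bar\beta_t).
\]
Since $\beta_t$ is bounded and $v_{j,t}^2\ge q_{j,0}$, the vectors $a_{j,t}$ are bounded and $q_{j,t}/v_{j,t}^2$ is bounded away from zero. By \eqref{eq:trap}, each node satisfies one of two alternatives. Either $q_{j,t}\to\infty$, or $q_{j,t}$ is bounded and $\Delta a_{j,t}$, $\Delta v_{j,t}$, and $g_{j,t}$ tend to zero.

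In both cases $Z_t^{-1}-Z_{t-1}^{-1}\to0$. The matrix $(G^{-1}+\lambda Z)^{-1}=Z^{-1}(G^{-1}Z^{-1}+\lambda I)^{-1}$ is uniformly continuous in $Z^{-1}$ on bounded sets of positive semidefinite matrices. Therefore
\[
g_t=(G^{-1}+\lambda Z_{t-1})^{-1}(\beta_{t-1}-\bar\beta_t)+o(1).
\]
The matrix here is determined by the past. While $q_{j,t-1}\le R$, its diagonal entries in block $j$ are bounded away from zero, because $(Y^{-1})_{ee}\ge1/Y_{ee}$ for positive definite $Y$. The vector $\bar\beta_t$ is independent of the past, and its support contains a ball. So block $j$ of the main term exceeds a fixed size with conditional probability bounded below. The conditional Borel--Cantelli lemma excludes the second alternative almost surely.

Thus all $q_{j,t}\to\infty$ and $g_t=-Z_t^{-1}\Delta\beta_t/\lambda\to0$, which is the first claim. Moreover, $a_{j,t}\to0$ and $|\Delta v_{j,t}|=o(\norm{\Delta a_{j,t}})$. Hence $v_{j,t}\Delta a_{j,t}=\Delta\bar\beta_{j,t}+o(1)$, and \eqref{eq:imb} gives
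\[
q_{j,t}^2-q_{j,t-1}^2=2\norm{\Delta\bar\beta_{j,t}}^2+o(1).
\]
We have $\mathbb E\norm{\Delta\bar\beta_{j,t}}^2=2\operatorname{tr}\operatorname{Cov}(\bar\beta_{j,1})$ and $v_{j,t}^2/q_{j,t}\to1$. The strong law, applied to even and odd times separately, completes the proof.
\end{proof}

\section{MHE-based training with short mini-batches}\label{sec:mini}
In this section, the windows need only be jointly PE, as in \cite{yang}. We describe the drift on a fixed data set, show that Theorem~\ref{th:iss} does not extend to this setting, and repair the scheme.

\subsection{Direction and time scale of the drift}
Let $\eps_t=\alpha\zeta_t$ with $\zeta_{t+k}=\zeta_t$. Project $(\zeta_1,\dots,\zeta_k)$ onto the orthogonal complement of the range of the stacked Jacobian at $\ws$, and call the result $(\zeta_1^\perp,\dots,\zeta_k^\perp)$. Define
\[
\pi=\sum_{t=1}^k\big(J_t(\ws)^\top\zeta_t^\perp\big)^2,\qquad\Phi(w)=\sum_e\frac{\pi_e}{w_e^2}.
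\]
To leading order, $\alpha^2\Phi$ is the sum of squared mini-batch gradients, the quantity that GD implicitly penalizes \cite{smith}. MHE increases it.

\begin{theorem}\label{th:flow}
Let the windows be jointly PE, let all $\pi_e$ be positive, and let $\hw_0\in\Or^\star$. Let $w(\tau)$ be the maximal solution of $\dot w=\frac14\operatorname{grad}\Phi(w)$ on the manifold $\Or^\star$, with $w(0)=\hw_0$. Then, locally uniformly in $\tau$,
\[
\hw_{k\lfloor\tau/(\lambda\alpha)^2\rfloor}\to w(\tau)\quad\text{as }\lambda,\alpha\to0 .
\]
The solution $w(\tau)$ is unbounded for all $\hw_0\in\Or^\star$ except one.
\end{theorem}
\begin{proof}
Fix a compact time interval, and argue until the estimates leave a bounded set that contains the solution in its interior. Constants may depend on this set and on $\zeta$.

In the coordinates $\G^\perp$, the total loss $\frac12\sum_{t=1}^k\norm{F_t(w)-\tilde y_t}^2$ is strongly convex near zero. Its minimizer has $d=O(\alpha)$ and residuals $-\alpha\zeta_t^\perp+O(\alpha^2)$. Let $E(w)$ be the excess over this minimum. Then $\norm{\nabla E}^2\ge cE$ and $E(\hw_0)=O(\alpha^2)$.

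If an epoch starts at $w$ with $E(w)=O(\alpha^2)$, its residuals are $O(\alpha)$ by \eqref{eq:comp}. By \eqref{eq:stat}, it ends at $w^+=w-\lambda\nabla E(w)+O(\lambda^2\alpha)$. Taylor's formula and Young's inequality give
\[
E(w^+)\le(1-c\lambda)E(w)+C\lambda^3\alpha^2 .
\]
By induction, the residuals in epoch $n$ are $-\alpha(\zeta_t^\perp+O(\eta_n))$, where $\eta_n=(1-c\lambda)^{n/2}+\lambda+\alpha$. By \eqref{eq:stat} and \eqref{eq:imb}, this epoch changes $Q$ by
\[
-(\lambda\alpha)^2\big(B^\top(\pi/w^2)+O(\eta_n)\big).
\]
The estimates lie within $O(\alpha)$ of $\Or^\star$, on which $Q$ is a global coordinate by Lemma~\ref{lem:proper}. We thus have an Euler scheme for $\dot Q=-B^\top(\pi/w^2)$ with total error $O(\lambda+\alpha)$. Gronwall's inequality gives convergence, and it shows that the bounded set is not left.

In the coordinate $s$ of $\Or^\star$, we have $\nabla_s\Phi=-2B^\top(\pi/w^2)$. Since $\dot Q=2B^\top(w\circ\dot w)$, the limit equation is the stated gradient flow. As in Lemma~\ref{lem:proper}, $\Phi$ is strictly convex and coercive in $s$, so its only critical point is its minimizer. A bounded ascending solution must accumulate there, and hence must start there.
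\end{proof}

\begin{remark}
All $\pi_e$ are positive for almost every $\zeta$ if the data remain PE after any one mini-batch is removed. Indeed, a nonzero vector supported on one mini-batch is then never in the range of the stacked Jacobian. Theorem~\ref{th:flow} shows that the drift takes of order $(\lambda\alpha)^{-2}$ epochs. It is therefore consistent with the good results reported in \cite{yang} for $\lambda=10^{-4}$, and it matters for long-running schemes such as \cite{bonassi}.
\end{remark}

\subsection{Loss of the network function}
With short windows, a node with a large output weight can absorb the residual that should correct another node.

\begin{theorem}\label{th:burst}
Consider the two-layer network with ideal function
\[
h(\ws,u)=2\sigma(u+1)+2\sigma(-u+1)
\]
and the two input windows $\{2,3\}$ and $\{-2,0\}$, which are jointly PE. There is $c_0>0$ with the following property. For all $\lambda>0$ and $\delta>0$, some error sequence with $\bar\eps\le\delta$ drives \eqref{eq:mhe} from $\hw_0=\ws$ to an estimate with $d_t\ge c_0$.
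\end{theorem}
\begin{proof}
Only node $1$ is active at the inputs $2$ and $3$, only node $2$ is active at $-2$, and both are active at $0$. So the first window determines $\beta_1$, and the second then determines $\beta_2$. This is joint PE.

First consider node $2$ alone, trained on the single input $-2$. Put $x=(-2,1)^\top$ and write $a_2=p\,x/\norm x+a^\perp$ with $a^\perp$ orthogonal to $x$. Initially $a^\perp\neq0$ and $v_2^2>p^2$. The output is $\norm x\,p\,v_2$, so training leaves $a^\perp$ unchanged. The two-step construction of Lemma~\ref{lem:pump} applies to the pair $(p,v_2)$, whose orbit is a hyperbola. It raises $v_2^2-p^2$ by
\[
2\alpha^2\frac{v_2^2-p^2}{v_2^2+p^2}+O(\alpha^3).
\]
Hence a finite sequence of arbitrarily small errors at least doubles $v_2$, and with it the component $v_2a^\perp$ of $\beta_2$. We fix such a sequence.

Now consider the full network. In a first phase, we apply the construction of Lemma~\ref{lem:pump} to node $1$ through the first window, with $\nu$ supported on $a_1$. On the second window, we choose the error equal to the current prediction error, which is $O(\alpha)$, so that no step is taken. Each repetition raises $q_1$ by $2\alpha^2+O(\alpha^3)$. For any $\Lambda$, we thus reach a point of $\Or^\star$ with $q_1\ge\Lambda$ and node $2$ unchanged. By Lemma~\ref{lem:trap}, $v_1^2\ge\Lambda$ from then on.

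In a second phase, we use the fixed errors at the input $-2$ and zero errors elsewhere. Suppose that $d_t<c_0$ throughout, for every $\Lambda$, where $c_0$ is a small multiple of $\rho$. The first window does not move node $2$. On the second window, one feasible candidate solves the single-input problem for node $2$ and adjusts the bias of node $1$ to fit the input $0$ exactly. This adjustment costs $O(1/\Lambda)$.

The actual step of node $2$ therefore minimizes the single-input cost up to $O(1/\Lambda)$. Along the fixed sequence, that cost is coercive and has a unique minimizer. As $\Lambda\to\infty$, the finitely many states of node $2$ converge to those of the single-input problem. In the limit, a nonzero component of $\beta_2$ is at least doubled. This contradicts $d_t<c_0$ for small $c_0$.
\end{proof}

\subsection{A convergent scheme}
Select one outgoing weight of every hidden node, and freeze these weights at their initial values in \eqref{eq:mhe}. For $L=2$, this gives the fixed output weights of \cite{yang}. The selected edges form a spanning tree. Exactly one point $w^\circ\in\Or^\star$ therefore has the frozen values, so the ideal function is still represented.

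\begin{theorem}\label{th:fix}
Let the windows be jointly PE. There are $\delta,c,C>0$, depending also on $w^\circ$, such that the following holds for all $\lambda\in(0,1]$. If $\norm{\hw_0-w^\circ}\le\delta$ and $\bar\eps\le\delta$, then the scheme with frozen weights satisfies
\[
\norm{\hw_t-w^\circ}\le C\exp(-c\lambda t)\norm{\hw_0-w^\circ}+C\bar\eps .
\]
If the errors are also independent with mean zero, then almost surely
\[
\limsup_{T\to\infty}\frac1T\sum_{t=1}^T\norm{\hw_t-w^\circ}^2\le C\lambda\bar\eps^2 .
\]
\end{theorem}
\begin{proof}
Put $x_t=\hw_t-w^\circ$ and $A_t=\mathrm DF_t(w^\circ)$. For small $x_t$, stationarity in the free weights gives
\begin{multline*}
\norm{x_t}^2-\norm{x_{t-1}}^2=-\norm{\Delta x_t}^2-2\lambda\norm{A_tx_t}^2\\
+2\lambda\eps_t^\top\mathrm DF_t(\hw_t)x_t+O(\lambda\norm{x_t}^3).
\end{multline*}
Let an epoch lead from $x$ to $x^+$, and let $Y$ be the largest $\norm{x_t}$ in it, including its starting point. By \eqref{eq:comp}, $Y\le C(\norm x+\bar\eps)$.

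No nonzero element of $\G$ vanishes on a spanning tree. By joint PE, the stacked matrix of the $A_t$ is therefore injective on the free weights. Hence the sum of $\frac12\norm{\Delta x_t}^2+2\lambda\norm{A_tx_t}^2$ over the epoch is at least $c\lambda Y^2$. For small $Y$ it absorbs the cubic terms, and Young's inequality gives
\[
\norm{x^+}^2\le(1-c\lambda)\norm x^2+C\lambda\bar\eps^2 .
\]
Induction over the epochs proves the first bound.

For the second, replace $\mathrm DF_t(\hw_t)x_t$ by $\mathrm DF_t(\hw_{t-1})x_{t-1}$ in the identity above. This costs at most $C\lambda\bar\eps\norm{\Delta x_t}\le\frac12\norm{\Delta x_t}^2+C\lambda^2\bar\eps^2$. The remaining error terms are bounded martingale differences, whose average tends to zero almost surely. Summing over the epochs and dividing by $\lambda T$ gives the claim.
\end{proof}

With frozen weights, the mean-square error thus tends to zero with $\lambda$. Without them, Corollary~\ref{cor:floor} bounds it below by a constant that is independent of $\lambda$.

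\section{Conclusion}\label{sec:con}
In this paper, we analyzed regularized MHE for ReLU networks of any depth whose weights are observable only up to rescaling. With PE windows, the network function is robustly stable, uniformly in the regularization and in the scaling. No such guarantee exists for the weights, which tend to infinity almost surely under arbitrarily small random noise. With windows that are only jointly PE, the function can be lost too. Removing the rescaling freedom restores robust convergence.

As in \cite{yang}, all results assume an initial network close to the ideal one. The almost sure divergence uses the scalar output, and the errors in Theorem~\ref{th:burst} vary from epoch to epoch. It remains open when networks with several outputs diverge, and whether the function can be lost on a fixed data set.

\end{document}
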